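\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\para}[1]{\vspace{0.2cm}\noindent\underline{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\uL}{\mathcal{L}}
\newcommand{\uO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
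\newcommand{\one}{\mathbf{1}}

\title{The Pretrained Softmax Attention Window:\\ A Short Proof with Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collins, Parulekar, Mokhtari, Sanghavi and Shakkottai showed that a softmax attention unit pretrained on affine or ReLU regression tasks learns a single scale, which lies between two powers of $\Lambda=nL^2/\sigma^2$. Here $n$ is the context length, $L$ the Lipschitzness and $\sigma^2$ the noise variance. We give a short, self-contained proof. A reflection determines the shape of the optimal weight matrix, and the lower bounds on the loss come from the expected weight of one token, with no concentration inequality. The proof also closes the gap between the two powers: in dimension $d$, the scale has order $\Lambda^{2/(d+3)}$ for affine tasks and $\Lambda^{2/(d+2)}$ for ReLU tasks. Our noise hypothesis is weaker than those of the formal statements in the original appendix. We show that the version printed in the original main text fails at very low noise, and for $d\ge4$ we find the true scale in that range too.
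\end{abstract}

\section{Introduction}

A pretrained transformer can solve a new regression problem from examples placed in its input, an ability known as \emph{in-context learning (ICL)} \citep{brown,garg}. \citet{collins} explained how one softmax attention unit does this. The unit averages the labels inside an \emph{attention window} around the query, and pretraining tunes the width of that window. Their main theorem (Theorem 3.4 there) bounds the optimal width in terms of the Lipschitzness, the noise and the context length.

Their proof, the only one we know of, obtains two-sided, high-probability estimates for a family of random kernel sums. It divides the sphere into shells, controls the number of tokens in all the corresponding caps at once, and estimates discrete incomplete Gamma functions. The Hardy--Littlewood rearrangement inequality supplies the shape of the weight matrix. Yet the loss is an expectation, and the tokens are exchangeable. This suggests a question.
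\begin{quote}\centering
\emph{Can the optimal window be located by following a \textbf{single token}?}
\end{quote}
We find that it can, apart from one line of Chernoff's method in the upper bound on the loss.
\begin{quote}\centering
\textbf{Main Claim:} The expected weight of one token determines the shape of the attention window, and rules out windows that are too wide or too narrow.
\end{quote}

\noindent\textbf{Outline.} Section \ref{sec:main} states the theorem. Its proof has four lemmas, which are combined in Appendix \ref{app:opt}. No result of \citet{collins} is used.

\noindent\textbf{(1) A reflection gives the \emph{shape} -- Appendix \ref{app:shape}.} The cost of centering the window away from the query is the expectation of a product of two factors with the same sign (Lemma \ref{lem:shape}).

\noindent\textbf{(2) One token gives both \emph{lower bounds} -- Appendix \ref{app:lower}.} A token sampled according to the attention weights has density at most the reciprocal of the kernel's mass, whatever $n$ is. This forces bias (Lemma \ref{lem:wide}). Jensen's inequality for the reciprocal of one weight forces variance (Lemma \ref{lem:narrow}).

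\noindent\textbf{(3) A second moment gives the \emph{upper bound} -- Appendix \ref{app:upper}.} This bound is needed at just one trial scale, and one computation covers both task classes (Lemma \ref{lem:upper}).

\noindent\textbf{Notations.} We write $\mathcal U^d$ for the uniform law on the unit sphere of $\mathbb R^d$, where $d\ge2$, and $(z)_+=\max(z,0)$. The symbols $\lesssim,\gtrsim,\asymp$ mean the same as $\uO,\Omega,\Theta$. Their constants depend on $d$ alone.

\subsection{Additional Related Work}

We keep three ideas from \citet{collins}: comparing a general matrix with a scalar one separately for each query, using sum and difference coordinates for the task covariance, and trapping the minimizer between bounds on the loss. Our reflection is a simple instance of two-point symmetrization \citep{baernstein}. Sampling a token by its weight is sampling-importance resampling, and \citet{skare} study the density of the sampled point.

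The predictor is the kernel estimator of \citet{nadaraya} and \citet{watson}. Treating a small denominator separately, as our upper bound does, is standard for such estimators \citep{gyorfi}. The exponent $2/(d+3)$ is the classical one for smooth targets on a $(d-1)$-dimensional domain; see \citet{dimarzio} for asymptotics on the sphere. \citet{shen} relate attention to kernel regression on manifolds. \citet{bruno} obtain limit laws for attention with random keys on the sphere, including its bias and fluctuations. Their critical inverse temperature $n^{2/(d-1)}$ corresponds to the radius $\tau$ in Lemma \ref{lem:narrow}. Locating a minimizer requires finite-sample bounds that are uniform in the scale, and we prove these directly.

\section{Preliminaries}

\para{Pretraining loss.} We use the model of \citet{collins}. A task $f$, i.i.d.\ covariates $\bx_1,\dots,\bx_{n+1}$, and i.i.d.\ noise variables $\epsilon_1,\dots,\epsilon_n$ of mean zero and variance $\sigma^2$ are drawn independently. The unit sees the labels $y_i=f(\bx_i)+\epsilon_i$ and predicts $f(\bx_{n+1})$. Pretraining minimizes, over all key-query matrices $\bM\in\mathbb R^{d\times d}$,
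\begin{equation}\tag{ICL}\label{eq:loss}
\uL(\bM):=\E\Big(\sum_{i=1}^n p_iy_i-f(\bx_{n+1})\Big)^2,
\qquad
p_i:=\frac{e^{\bx_i^\top\bM\bx_{n+1}}}{\sum_{j=1}^n e^{\bx_j^\top\bM\bx_{n+1}}}.
\end{equation}

\para{The attention window.} For unit covariates and $\bM=w\bI_d$ with $w\ge0$, the weight $p_i$ is proportional to $e^{-w\|\bx_i-\bx_{n+1}\|^2/2}$. We therefore define the radius of the window as
\[
h:=\min\{1,w^{-1/2}\}.
\]

\section{Pretraining Determines the Window up to Constants}\label{sec:main}

Fix $L>0$ and a positive definite matrix $\bS$.

\begin{definition}[Task Distributions]\label{def:tasks}
Draw $\bv\sim\bS^{1/2}\mathcal U^d$ and $b,l,l_1,l_2\sim\mathrm{Unif}[-L,L]$ independently. The task is
\[
\textbf{(Case 1)}\ \ f(\bx)=l\,\bv^\top\bx+b,
\qquad
\textbf{(Case 2)}\ \ f(\bx)=l_1(\bv^\top\bx)_++l_2(-\bv^\top\bx)_++b.
\]
\end{definition}

\begin{assumption}[Covariates]\label{assump}
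Each $\bx_i$ has law $\bS^{-1/2}\mathcal U^d$.
\end{assumption}

\noindent These are the distributions of \citet{collins}. Their Definition 3.2 and Assumption 3.3 write $\bS$ for our $\bS^{1/2}$; ours is the normalization in which their conclusion $\bM^*=w_{KQ}\bS$ holds.

\begin{theorem}\label{thm:main}
Take tasks as in Definition \ref{def:tasks} and covariates as in Assumption \ref{assump}. Let $n$ be sufficiently large in terms of $d$, and let $0<\sigma^2\le\uO(nL^2)$. Put $\Lambda:=nL^2/\sigma^2$ and
\[
\textbf{(Case 1)}\ \ W:=\min\big\{\Lambda^{\frac2{d+3}},\,n^{\frac2{d+1}}\big\},
\qquad
\textbf{(Case 2)}\ \ W:=\min\big\{\Lambda^{\frac2{d+2}},\,n^{\frac2d}\big\}.
\]
Every minimizer of \eqref{eq:loss} has the form $\bM^*=w_{KQ}\bS$ with $w_{KQ}=\Omega(W)$. If $d\ge4$, or if
\begin{equation}\tag{N}\label{eq:noise}
\textbf{(Case 1)}\ \ \sigma^2\ge L^2n^{-\frac2{d+1}},
\qquad
\textbf{(Case 2)}\ \ \sigma^2\ge L^2n^{-\frac2d},
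\end{equation}
then a minimizer exists and every minimizer has $w_{KQ}=\Theta(W)$.
\end{theorem}

Condition \eqref{eq:noise} says exactly that $W$ equals the power of $\Lambda$. The original bounds follow at once.

\begin{corollary}[Main Theorem of \citealp{collins}]\label{cor:orig}
In the setting of Theorem \ref{thm:main}, assume \eqref{eq:noise} and put $\alpha=\frac1{d+4}$, $\beta=\frac1{d+2}$. Then every minimizer is $\bM^*=w_{KQ}\bS$, where
\[
\textbf{(Case 1)}\ \ \Omega(\Lambda^\alpha)\le w_{KQ}\le\uO\big(\Lambda^{\frac{2\alpha}{1-\beta}}\big),
\qquad
\textbf{(Case 2)}\ \ \Omega(\Lambda^\beta)\le w_{KQ}\le\uO(\Lambda^{2\beta}).
\]
\end{corollary}
\begin{proof}
We have $\Lambda\gtrsim1$, $\ \alpha<\frac2{d+3}<\frac{2(d+2)}{(d+1)(d+4)}=\frac{2\alpha}{1-\beta}$, and $\frac2{d+2}=2\beta$.
\end{proof}

\noindent\textbf{The noise hypothesis.} The formal statements in the appendix of \citet{collins} assume $n\ge(L\log^2n/\sigma)^{d+2}$ in Case 1 (Theorem E.2) and $n=\Omega((L\log n/\sigma)^d)$ in Case 2 (Theorem E.1). Each implies \eqref{eq:noise} for large $n$, so Corollary \ref{cor:orig} covers both ranges in every dimension $d\ge2$.

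Their main text instead prints the hypothesis $\sigma^2\ge\Omega(n^{-d/2})$, possibly with the exponent inverted. With that hypothesis the statement is false. Take $L=1$, $\sigma^2\asymp n^{-d/2}$ and $d\ge5$. The asserted lower bounds are $n^{(d+2)/(2d+8)}$ and $n^{1/2}$, while Theorem \ref{thm:main} gives the strictly smaller orders $n^{2/(d+1)}$ and $n^{2/d}$. Since the constants may not depend on $L$, the printed version in fact fails in every dimension, as we show in Appendix \ref{app:counter}.

\begin{proposition}\label{prop:counter}
Fix $d\ge2$, $n\ge2$ and $\sigma>0$. In both cases, minimizers of \eqref{eq:loss} exist for all large $L$, and $w_{KQ}$ stays bounded as $L\to\infty$, although $\Lambda\to\infty$.
\end{proposition}

For $d\ge4$, Theorem \ref{thm:main} recovers the printed bounds wherever they are true. The upper bounds hold however small the noise is. The lower bounds hold exactly when $\Lambda^\alpha\lesssim n^{2/(d+1)}$ in Case 1 and $\Lambda^\beta\lesssim n^{2/d}$ in Case 2.

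\begin{remark}[Origin of the exponents]
For the relevant radii $h$, our lemmas show that the loss has order
\[
L^2h^\gamma+\frac{\sigma^2+L^2h^2}{nh^{d-1}},
\qquad \gamma=4\text{ in Case 1},\quad\gamma=3\text{ in Case 2}.
\]
The curvature of the sphere causes a bias of order $Lh^2$. The kink of a ReLU causes a bias of order $Lh$, but meets the window only with probability of order $h$. The original analysis uses $h^d$ for the mass of the window (Corollary G.5 there), whereas this mass has order $h^{d-1}$. With the correct mass, the generic Lipschitz bound $L^2h^2$ on the squared bias gives only $w_{KQ}\lesssim\Lambda^{2/(d+1)}$. Accounting for the kink is what gives $\Lambda^{2\beta}$.
\end{remark}

\section{Conclusion}

Elementary estimates on one token's weight, together with a second moment bound, recover the main theorem of \citet{collins} and identify its exponents.

\noindent\textbf{Limitations and Future Work.} \textbf{1.} For $d\in\{2,3\}$ and noise below \eqref{eq:noise}, Theorem \ref{thm:main} gives the form of $\bM^*$ and a lower bound on $w_{KQ}$, but no upper bound. This range lies outside the formal statements in the original appendix. \textbf{2.} As in the original theorem, the dependence of the constants on $d$ is not tracked.

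\appendix

\section{The Optimal Matrix Is a Scalar}\label{app:shape}

Put $\bu_i=\bS^{1/2}\bx_i$ and $\bq=\bS^{1/2}\bx_{n+1}$, replace $\bv$ by $\bS^{-1/2}\bv$ and $\bM$ by $\bS^{-1/2}\bM\bS^{-1/2}$, and divide the labels by $L$. We may thus assume that $\bS=\bI_d$ and $L=1$, with noise variance $s:=\sigma^2/L^2=n/\Lambda$. All tasks are now $1$-Lipschitz. Throughout, $n\ge2$, $\bu\sim\mathcal U^d$ is a generic token, and
\[
R(w):=\uL(w\bI_d),\qquad m:=d-1,\qquad \gamma:=4\text{ in Case 1},\quad\gamma:=3\text{ in Case 2}.
\]

Two unit vectors $\bx,\bx'$ with inner product $t$ equal $\sqrt{(1+t)/2}\,\be_1\pm\sqrt{(1-t)/2}\,\be_2$ in some orthonormal basis. In that basis $(\bv^\top\bx)(\bv^\top\bx')=Z_t:=\frac12[(1+t)v_1^2-(1-t)v_2^2]$. Hence $\E f(\bx)f(\bx')=\rho(t)$, where
\[
\rho(t)=\tfrac13\big(1+\E Z_t\big)\ \text{ in Case 1},\qquad
\rho(t)=\tfrac13\big(1+\E(Z_t)_+\big)\ \text{ in Case 2}.
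\]
The slope of $Z_t$ lies in $(0,\frac12]$ almost surely, and $\Pr(Z_t>0)>0$ for $t>-1$. So $\rho$ is $1$-Lipschitz and strictly increasing. The next lemma holds for any task distribution whose covariance is a strictly increasing function of the inner product.

\begin{lemma}\label{lem:shape}
We have $\inf_{\bM}\uL(\bM)=\inf_{w\ge0}R(w)$, and every minimizer of $\uL$ is $w\bI_d$ for some $w\ge0$.
\end{lemma}
\begin{proof}
For $w\ge0$ and unit vectors $\be,\bq$, let $\ell(w,\be,\bq)$ be the loss at the query $\bq$ with weights $p_i\propto\exp(w\,\bu_i^\top\be)$. By rotation invariance, $\ell(w,\be,\be)=R(w)$ and $n\E[p_1\mid\bu_1]=\varphi(\bu_1^\top\be)$, where $\varphi$ does not depend on $\be$. This function is strictly increasing if $w>0$ and constant if $w=0$. When the square in the loss is expanded, only the cross term depends on $\bq$. Therefore
\begin{align*}
\ell(w,\be,\bq)-R(w)
&=2\,\E\Big[\varphi(\bu^\top\be)\big(\rho(\bu^\top\be)-\rho(\bu^\top\bq)\big)\Big]\\
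&=\E\Big[\big(\varphi(\bu^\top\be)-\varphi(\bu^\top\bq)\big)\big(\rho(\bu^\top\be)-\rho(\bu^\top\bq)\big)\Big]\ \ge\ 0.
\end{align*}
The second equality averages over the reflection that exchanges $\be$ and $\bq$. The inequality is strict unless $w=0$ or $\be=\bq$.

Taking $w\be=\bM\bq$ and averaging over $\bq$ gives $\uL(\bM)\ge\E R(\|\bM\bq\|)\ge\inf_{w\ge0}R(w)$, so the infima agree. At a minimizer equality holds. Then $\bM\bq=\|\bM\bq\|\bq$ for almost every unit $\bq$, and by continuity for all of them. Every unit vector is thus an eigenvector with a nonnegative eigenvalue, so $\bM=w\bI_d$ with $w\ge0$.
\end{proof}

\subsection{The Loss at a Fixed Query}

We may compute $R(w)$ at any fixed $\bq$. Write $r=\|\bu-\bq\|$, and let $\bu^\perp$ be the component of $\bu$ orthogonal to $\bq$. The angle $\theta\in[0,\pi]$ between $\bu$ and $\bq$ has density proportional to $\sin^{m-1}\theta$. Also $2\theta/\pi\le r\le\theta$ and $\|\bu^\perp\|=\sin\theta$. Integrating in $\theta$ gives, for $0<a\le1$ and $0\le k\le3$,
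\begin{gather}
\E\big[r^k\one\{r\le a\}\big]\asymp\E\big[r^ke^{-r^2/(2a^2)}\big]\asymp a^{m+k},\label{eq:mom}\\
\Pr(\|\bu^\perp\|\le a)\lesssim a^m,\qquad\Pr(|\bu^\top\bq|\le a)\asymp a.\label{eq:band}
\end{gather}
For \eqref{eq:mom}, bound above using $\sin\theta\le\theta$, and bound below by restricting to $\theta\le a$.

Let $K=K(\bu):=e^{-wr^2/2}$ and $\mu:=\E K$. A subscript $i$ denotes evaluation at $\bu_i$, so that $p_i=K_i/\sum_jK_j$. Since $K\ge e^{-1/2}$ when $r\le h$, \eqref{eq:mom} gives $\mu\gtrsim h^m$.

Every task can be written as $f(\bx)=b+A\,\bv^\top\bx+B\,|\bv^\top\bx|$. Here $(A,B)=(l,0)$ in Case 1 and $(A,B)=\frac12(l_1-l_2,\,l_1+l_2)$ in Case 2. Since $\E AB=0$ and $\E\bv\bv^\top=\bI_d/d$,
\begin{equation}\label{eq:split}
R(w)=\frac{\E A^2}{d}\,\E\Big\|\sum_ip_i\bu_i-\bq\Big\|^2
+\E B^2\cdot\E\Big(\sum_ip_i|\bv^\top\bu_i|-|\bv^\top\bq|\Big)^2
+s\,\E\sum_ip_i^2.
\end{equation}
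We have $\E A^2\ge1/6$ in both cases, and $\E B^2=1/6$ in Case 2.

\section{Lower Bounds on the Loss}\label{app:lower}

We first show that a wide window has large bias.

\begin{lemma}\label{lem:wide}
For all $w\ge0$, we have $R(w)\gtrsim h^\gamma$.
\end{lemma}
\begin{proof}
Given the tokens, let $\bz$ equal $\bu_i$ with probability $p_i$. With $S'=\sum_{j\ge2}K_j$, the density of $\bz$ with respect to $\mathcal U^d$ is
\[
g(\bx)=n\,\E\frac{K(\bx)}{K(\bx)+S'}.
\]
Since $K(\bx)\le1=K(\bq)$, we have $K(\bx)g(\bq)\le g(\bx)\le g(\bq)$. Integrating the first inequality gives $\mu g(\bq)\le1$. Hence
\[
g\le1/\mu\lesssim h^{-m}.
\]
By \eqref{eq:band}, $\Pr(\|\bz^\perp\|\le\delta h)\le1/2$ for a small constant $\delta>0$. Thus $\E\|\bz^\perp\|\gtrsim h$.

\textbf{Case 1.} By Jensen's inequality and $1-\bq^\top\bz\ge\|\bz^\perp\|^2/2$, the first term of \eqref{eq:split} is at least a constant times $\|\E\bz-\bq\|^2\ge(1-\E\,\bq^\top\bz)^2\gtrsim h^4$.

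\textbf{Case 2.} The law of $\bz^\perp$ is orthogonally invariant within $\bq^\perp$. So there is a constant $c\in(0,1]$ such that $\E|\bv^\top\bz^\perp|\ge ch$ for every fixed unit $\bv$ with $|\bv^\top\bq|\le1/2$. If $|\bv^\top\bq|\le ch/4$, the triangle inequality gives
\[
\E|\bv^\top\bz|-|\bv^\top\bq|\ \ge\ \E|\bv^\top\bz^\perp|-2|\bv^\top\bq|\ \ge\ ch/2.
\]
Such $\bv$ have probability $\gtrsim h$ by \eqref{eq:band}. By Jensen's inequality given $\bv$, the second term of \eqref{eq:split} is $\gtrsim h^3$.
\end{proof}

Next, a narrow window has large variance. Using \eqref{eq:mom}, fix a constant $c_0\in(0,1]$ so that the radius $\tau:=c_0n^{-1/m}$ satisfies $\Pr(r<\tau)\le1/(2n)$.

\begin{lemma}\label{lem:narrow}
For all $w\ge1$, with $H:=\max\{h,\tau\}$, we have $R(w)\gtrsim\dfrac{s+H^2}{nH^m}$.
\end{lemma}
\begin{proof}
Changing the sign of one $\bu_i^\perp$ preserves the weights and the law of the tokens. Hence $\E\|\sum_ip_i\bu_i^\perp\|^2=\E\sum_ip_i^2\|\bu_i^\perp\|^2$, and \eqref{eq:split} gives
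\[
R(w)\gtrsim n\,\E\big[p_1^2\,(s+\|\bu_1^\perp\|^2)\big].
\]
The event $G=\{r_j\ge\tau\text{ for all }j\ge2\}$ has probability at least $1/2$. On $G$ we have $w(H^2-r_j^2)\le1-r_j^2/H^2$ for $j\ge2$. Indeed, this is an equality if $H=h$, and otherwise $H^2-r_j^2\le0$ and $w\ge H^{-2}$. So on $G\cap\{r_1\le H\}$,
\[
\frac1{p_1}=1+\sum_{j\ge2}e^{w(r_1^2-r_j^2)/2}\ \le\ T:=1+\sqrt e\sum_{j\ge2}e^{-r_j^2/(2H^2)}.
\]
By \eqref{eq:mom}, $\E[T\mid G]\le2\,\E T\lesssim1+nH^m\lesssim nH^m$. Jensen's inequality then gives $\E[T^{-2}\one_G]\gtrsim(nH^m)^{-2}$. The pair $(T,\one_G)$ is independent of $\bu_1$, and $\|\bu_1^\perp\|^2\ge\frac34r_1^2$ when $r_1\le H\le1$. Therefore
\[
R(w)\gtrsim\frac{n}{(nH^m)^2}\,\E\big[(s+r^2)\one\{r\le H\}\big]\asymp\frac{s+H^2}{nH^m}.\qedhere
\]
\end{proof}

\section{Upper Bound on the Loss}\label{app:upper}

\begin{lemma}\label{lem:upper}
For $1\le w\le n^{2/(m+1)}$, we have $R(w)\lesssim h^\gamma+\dfrac{s+h^2}{nh^m}$.
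\end{lemma}
\begin{proof}
The prediction error is $\sum_iK_i(y_i-f(\bq))/S$, where $S=\sum_iK_i$. Given the tokens, its second moment is at most $4+s$. Since $e^{-K}\le1-(1-e^{-1})K$, Markov's inequality gives
\[
\Pr(S<n\mu/2)\le e^{n\mu/2}(\E e^{-K})^n\le e^{-n\mu/8}.
\]
Outside this event, replace $S$ by $n\mu/2$. Given $f$, the terms of the numerator are i.i.d.\ with mean $\mu D_f$, where $D_f:=\E_{\bu}[K(f(\bu)-f(\bq))]/\mu$. Thus
\[
R(w)\le4\,\E D_f^2+\frac{4\,\E[K^2(r^2+s)]}{n\mu^2}+(4+s)e^{-n\mu/8}.
\]
The middle term is $\lesssim(s+h^2)/(nh^m)$, by $K^2\le K$ and \eqref{eq:mom}. The hypothesis on $w$ gives $n\mu\gtrsim nh^m\ge1/h$, so the last term is $\lesssim(n\mu)^{-4}+s/(n\mu)\lesssim h^4+s/(nh^m)$.

It remains to bound $\E D_f^2$. Almost surely $f$ is differentiable at $\bq$, and we write
\[
f(\bu)-f(\bq)=\nabla f(\bq)^\top(\bu-\bq)+\Delta.
\]
By symmetry $\E[K(\bu-\bq)]=-\frac12\E[Kr^2]\,\bq$, so the linear part contributes $\uO(h^2)$ to $D_f$. In Case 1, $\Delta=0$. In Case 2, $f$ is affine on the ball of radius $|\bv^\top\bq|$ about $\bq$, so $|\Delta|\le2r\,\one\{|\bv^\top\bq|\le r\}$. By Cauchy--Schwarz, then \eqref{eq:band} applied to $\bv$, and then \eqref{eq:mom},
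\[
\E_f\Big(\frac{\E_{\bu}[K\Delta]}{\mu}\Big)^2\le\frac{\E[K\Delta^2]}{\mu}\lesssim\frac{\E[Kr^3]}{\mu}\lesssim h^3.
\]
Hence $\E D_f^2\lesssim h^\gamma$ in both cases.
\end{proof}

\section{Locating the Minimizer}\label{app:opt}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:shape}, it suffices to minimize the continuous function $R$ on $[0,\infty)$. In both cases
\[
W=\min\big\{(n/s)^{2/(m+\gamma)},\ n^{2/(m+\gamma-2)}\big\}\gtrsim1.
\]
Take the trial scale $w_0=\max\{1,W\}\asymp W$, with radius $h_0=w_0^{-1/2}$. Then $w_0\le n^{2/(m+1)}$, and
\begin{equation}\label{eq:balance}
s/n\lesssim h_0^{m+\gamma},\qquad 1/n\lesssim h_0^{m+\gamma-2}.
\end{equation}
The first relation is two-sided if \eqref{eq:noise} holds, and the second is two-sided otherwise. By Lemma \ref{lem:upper}, $R(w_0)\lesssim h_0^\gamma$. Now consider any $w\ge0$ with $R(w)\le R(w_0)$.

\textbf{The window is not too wide.} Lemma \ref{lem:wide} gives $h\lesssim h_0$, that is, $\max\{1,w\}\gtrsim W$.

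\textbf{The window is not too narrow.} Assume \eqref{eq:noise} or $d\ge4$. To show $w\lesssim W$, we may take $w\ge1$. Lemma \ref{lem:narrow} gives
\[
\frac{s}{nH^m}+\frac1{nH^{m-2}}\lesssim h_0^\gamma.
\]
With the two-sided relation in \eqref{eq:balance}, this implies $H\gtrsim h_0$: use the first term under \eqref{eq:noise}, and otherwise the second term and $m\ge3$. Since $\tau/h_0\le n^{-1/(m(m+1))}$, for large $n$ we must have $H=h$. Thus $w\lesssim W$. In particular $\{w\ge0:R(w)\le R(w_0)\}$ is compact, so a minimizer exists.

\textbf{Bounded $\Lambda$.} The proof is complete if $W$ exceeds a large constant. To cover the remaining values, we check that every minimizer has $w\gtrsim1$. Put $t_i=\bu_i^\top\bq$. The derivative of $p_i$ in $w$ is $p_i'=p_i(t_i-\sum_jp_jt_j)$, so $p_i,|p_i'|,|p_i''|\lesssim1/n$ on $[0,1]$. By \eqref{eq:split}, $|R''|\lesssim1+s/n\lesssim1$ there. With $\bq$ random, $\E(\sum_ip_iy_i)^2$ is even in $w$, by the symmetry $\bq\mapsto-\bq$. So only the cross term contributes to $R'(0)$:
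\[
R'(0)=-2\,\E\sum_ip_i'(0)\rho(t_i)=-2\Big(1-\frac1n\Big)\E[t_1\rho(t_1)].
\]
Here $\E[t_1\rho(t_1)]=\E[t_1(\rho(t_1)-\rho(0))]$ is a positive constant. Hence $R$ is strictly decreasing on $[0,c_1]$ for a constant $c_1>0$, and every minimizer has $w\asymp\max\{1,w\}\gtrsim W$.
\end{proof}

\section{The Scale Saturates at Low Noise}\label{app:counter}

This section is not needed for Theorem \ref{thm:main}. Its constants may depend on both $d$ and $n$.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Write $R_s$ to show the dependence on $s=\sigma^2/L^2$, which tends to $0$. By \eqref{eq:split}, $R_0\le R_s\le R_0+s$. Order the tokens so that the numbers $t_i=\bu_i^\top\bq$ satisfy $t_1>t_2>\cdots$, and put $\xi_i=f(\bu_i)-f(\bq)$. As $w\to\infty$, $R_0(w)$ tends to $R_0(\infty):=\E\xi_1^2$. The identity $(\sum_ip_i\xi_i)^2=\sum_ip_i\xi_i^2-\sum_{i<j}p_ip_j(\xi_i-\xi_j)^2$ gives
\[
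\tfrac12\big(R_0(w)-R_0(\infty)\big)
=\E\sum_ip_i\big(\rho(t_1)-\rho(t_i)\big)
-\E\sum_{i<j}p_ip_j\big(\rho(1)-\rho(\bu_i^\top\bu_j)\big).
\]
The first expectation is $o(1/w)$ by bounded convergence, because $\rho$ is Lipschitz and $p_i\le e^{-w(t_1-t_i)}$. The second is $\Omega(1/w)$. Indeed, with probability $\Omega(1/w)$ we have $t_1,t_2\in[0,\frac12]$, $\ t_1-t_2\le1/w$ and $(\bu_1^\perp)^\top\bu_2^\perp\le0$. On that event $p_1p_2\ge1/(en^2)$ and $\bu_1^\top\bu_2\le1/4$.

It follows that $\eta:=R_0(\infty)-R_0(w_1)>0$ for some $w_1$. Choose $w_2$ so that $R_0(w)>R_0(w_1)+\eta/2$ for all $w\ge w_2$. If $s<\eta/2$, then $R_s(w)>R_s(w_1)$ for all such $w$. So $R_s$ attains its minimum, and all its minimizers lie in $[0,w_2]$. Lemma \ref{lem:shape} transfers this to $\uL$.
\end{proof}

\end{document}
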